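# HÖLDER EXPONENTS OF IMPLICIT FUNCTIONS AND FEASIBLE ARCS UNDER ROCKAFELLAR'S CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

For $m$ locally Lipschitzian equations in $m+1$ unknowns that satisfy the constraint qualification of Rockafellar's multiplier rule, an implicit function theorem is proved with every Hölder exponent below $1/m$, regardless of the conditioning of the data. For $m\ge2$ and any number $n>m$ of unknowns, examples exclude every exponent above $2/(m+1)$, even for a single selection of feasible solutions. With $m+1$ unknowns, the optimal exponent is shown to be the reciprocal of the supremum of the Hausdorff dimensions of the feasible sets. The same two bounds are established for the exponent of feasible arcs, for all $n>m\ge2$.

*Key words:* Constraint Qualifications, Implicit Functions, Generalized Jacobians, Hölder Continuity, Hausdorff Dimension.

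## 1. Introduction

Let $f_0,f_1,\dots,f_m$ be locally Lipschitzian functions on $\mathbb R^n$, where $n>m$, and write $F=(f_1,\dots,f_m)$. We are concerned with the feasible sets of the problems

$$(\mathrm P_u)\qquad \text{minimize } f_0(x)\ \text{ subject to } F(x)=u .$$

For such problems, the constraint qualification of Rockafellar [17, Section 4] at a point $x$ reads

$$0\in\partial\Big[\sum_{i=1}^m y_if_i\Big](x)\quad\text{only for } y=0, \tag{1.1}$$

with $\partial$ the subgradient set of Clarke [5]. As in the rule of Hiriart-Urruty [11], the subgradients are those of the whole sum. Condition (1.1) therefore asks less than the corresponding condition on $\sum y_i\partial f_i(x)$.

Rockafellar proves that the optimal value of a tame problem is locally Lipschitzian in $u$ if (1.1) holds at every optimal solution, and he bounds its directional derivatives by means of multipliers. Gauvin and Tolle [9] and Auslender [2] had obtained such bounds for smooth equality constraints, which can be solved for some of the variables. Rockafellar points out that his argument dispenses with implicit function theorems altogether. This raises the question of how much of an implicit function theorem his hypothesis contains. In particular, how regular can one make a *selection*, meaning a mapping $\sigma$ with $F(\sigma(u))=u$?

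Condition (1.1) says that every matrix in the generalized Jacobian $\partial F(x)$ has rank $m$. For square systems, Clarke [4] obtains a Lipschitzian inverse. For $n>m$, Pourciau [16] obtains an interior mapping theorem, and Arutyunov, Izmailov and Zhukovskiy [1] obtain a continuous selection. Yomdin [20] used the stronger assertion that the feasible set is locally a Lipschitzian graph, and a proof of it is proposed in the preprint [6]. On the other hand, Izmailov [12] and Bartl and Fabian [3] give compact convex sets of matrices of full rank for which the linear reduction to Clarke's theorem is impossible. Those examples obstruct a method of proof. The published results known to us neither supply a Hölder exponent nor exclude one.

We show that for $n=m+1$ the optimal exponent $\alpha_m$ satisfies

$$\frac1m\le\alpha_m\le\frac2{m+1}. \tag{1.2}$$

The lower bound is independent of the Lipschitz constant of $F$ and of how nearly (1.1) fails, and it comes with local coordinates in which $F$ is a projection. The examples giving the upper bound exist for every $n>m\ge2$. Both bounds follow from an exact relation, valid for each open convex cone of full-rank $m\times(m+1)$ Jacobians, between the exponent and the dimension of the feasible sets (Sections 4 and 6). Feasible curves of dimension arbitrarily near $(m+1)/2$ or larger are constructed in Section 5. In Section 7 we prove the bounds (1.2) for feasible arcs with any number of unknowns.

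Several ingredients have precedents. The set in Section 5 has the lattice geometry of Falconer's example for distance sets [7]. For $m=2$, its ordering resembles that of the sequences of triples in Loh's problem, where the exponent $3/2$ also occurs; see Gowers and Long [10]. Functions that are flat but not constant along an arc go back to Whitney [19]; see also Norton [15]. The passage between Hausdorff dimension and uniform counting estimates is in the spirit of Furstenberg [8]. The definition of a function as a supremum over chains follows the treatment of cyclic monotonicity in [18].

## 2. Cones of Jacobians

Let $J_0$ be a nonempty compact convex set of $m\times n$ matrices. We say that $F:\mathbb R^n\to\mathbb R^m$ *has Jacobians in $J_0$* if it is Lipschitzian and $\nabla F(x)\in J_0$ almost everywhere. This property is preserved by mollification, by uniform limits, and by the rescalings $x\mapsto u+tF((x-a)/t)$, $t>0$. Mollification shows that it implies

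$$F(x')-F(x)\in J_0\,(x'-x)\quad\text{for all } x,x'. \tag{2.1}$$

An *admissible cone* is a nonempty open convex set $J$ of $m\times n$ matrices of rank $m$ that is closed under multiplication by positive scalars. We denote by $\mathcal F(J)$ the class of mappings having Jacobians in some compact convex subset of $J$.

A standard logarithmic cutoff allows two such mappings to be patched together.

**Proposition 1.** *Given $J_0$ and $\epsilon>0$, there is $R>1$ with the following property. Suppose $F_0$ and $F_1$ have Jacobians in $J_0$ and agree on a nonempty closed set $S$, and let $r>0$. Then there is a Lipschitzian $F$, equal to $F_1$ where $\operatorname{dist}(x,S)\le r$ and to $F_0$ where $\operatorname{dist}(x,S)\ge Rr$, whose Jacobians are almost everywhere within $\epsilon$ of $J_0$.*

**Proof.** Let $\theta(x)$ be $\log(Rr/\operatorname{dist}(x,S))/\log R$, truncated to $[0,1]$, and put $F=F_0+\theta(F_1-F_0)$. Almost everywhere,

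$$\nabla F=(1-\theta)\nabla F_0+\theta\nabla F_1+(F_1-F_0)(\nabla\theta)^T .$$

Since $|F_1(x)-F_0(x)|\le(\operatorname{diam}J_0)\operatorname{dist}(x,S)$, the last term has norm at most $(\operatorname{diam}J_0)/\log R$. It suffices to take $R$ large. ∎

**Proposition 2.** *If $J$ is admissible, every member of $\mathcal F(J)$ satisfies (1.1) everywhere. Conversely, a locally Lipschitzian mapping that satisfies (1.1) at $\bar x$ coincides near $\bar x$ with a member of $\mathcal F(J)$ for some admissible $J$.*

**Proof.** If $F$ has Jacobians in $J_0$, then $\partial(y\cdot F)(x)\subset J_0^Ty$ by [5, Theorem 2.5.1]. This gives the first assertion.

For the second, $\partial(y\cdot F)(\bar x)=\partial F(\bar x)^Ty$ by [5, Theorem 2.6.6]. Thus the compact convex set $\partial F(\bar x)$ consists of matrices of rank $m$. So does its open $3\epsilon$-neighborhood when $\epsilon$ is small. Let $J$ consist of the positive multiples of the matrices in that neighborhood. On a small ball around $\bar x$, the Jacobians of $F$ are within $\epsilon$ of $\partial F(\bar x)$. Apply the construction of Proposition 1 with $S=\{\bar x\}$, $F_1=F$ and $F_0(x)=F(\bar x)+A(x-\bar x)$, where $A\in\partial F(\bar x)$. For small $r$ it uses $F_1$ only on that ball. ∎

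## 3. Order and dimension of feasible sets

In this section $n=m+1$. For an $m\times n$ matrix $A$, define $\kappa(A)\in\mathbb R^n$ by letting $\kappa(A)\cdot h$ be the determinant of $A$ with the row $h$ appended. If $A$ has rank $m$, this vector spans its kernel. For a compact convex set $J_0$ of such matrices, put

$$C=C(J_0)=\{t\kappa(A)\mid t\ge0,\ A\in J_0\}.$$

This cone is closed, but it need not be convex. Let $L\ge1$ bound the norms of $A$ and of its right inverse $A^+=A^T(AA^T)^{-1}$ for $A\in J_0$.

**Proposition 3.** *There is $c\in(0,1]$ such that*

$$|\xi+\xi'|\ge c(|\xi|+|\xi'|)\quad\text{for all }\xi,\xi'\in C. \tag{3.1}$$

*If $F$ has Jacobians in $J_0$, then for all $x$ and $u$,*

$$\operatorname{dist}(x,F^{-1}(u))\le L|F(x)-u|. \tag{3.2}$$

*Moreover, the relation $x\preceq x'\Leftrightarrow x'-x\in C$ is a total order on $F^{-1}(u)$. When $x\prec x'$, the order interval between them is an arc, which has an increasing continuous parametrization by $[0,1]$.*

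**Proof.** If $A,A'\in J_0$ have the same kernel, then along the segment joining them $\kappa$ is a continuous nonzero vector in that kernel. Hence $\kappa(A)$ and $\kappa(A')$ point the same way. It follows that $C\cap(-C)=\{0\}$, and compactness gives (3.1). By (2.1), the difference of two points of $X=F^{-1}(u)$ lies in $C\cup(-C)$. The relation is therefore total and antisymmetric.

Suppose first that $F$ is smooth. The solution of $\dot z=\nabla F(z)^+(u-F(x))$, $z(0)=x$, satisfies $F(z(1))=u$. This proves (3.2) and gives a continuous retraction of $\mathbb R^n$ onto $X$. Thus $X$ is a connected one-dimensional manifold, and so it is a single trajectory $\gamma$ of the field $\kappa(\nabla F)$.

For $t$ slightly larger than $s$, the vector $\gamma(t)-\gamma(s)$ lies in $C\setminus\{0\}$, because $\dot\gamma(s)\notin-C$. As $t$ increases, it remains there unless it vanishes. It cannot vanish at a first time $t_1>s$, since just before that time it would equal $\gamma(t)-\gamma(t_1)\in-C\setminus\{0\}$. Hence $\gamma$ is strictly increasing, which settles the smooth case.

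In general, take mollifications $F_j\to F$. Inequality (3.2) passes to the limit, and it shows that each $x\in X$ is a limit of points $x_j\in F_j^{-1}(u)$. If $x\prec x'$, then $x'-x\notin-C$, so $x_j\prec x_j'$ for large $j$. Transitivity now passes to the limit as well.

The order interval $I$ from $x$ to $x'$ is closed, and it is bounded by (3.1). The arcs from $x_j$ to $x_j'$ are uniformly bounded for the same reason. A subsequence of them converges in the Hausdorff metric to a connected subset of $I$ containing $x$ and $x'$. Thus between any two points of $X$ there is a third. Since $I$ is compact and the order is closed, the topology of $I$ is its order topology. It is therefore a separable linear continuum with endpoints, and such a space is order-homeomorphic to $[0,1]$. ∎

The order does not change if $J_0$ is enlarged within an admissible cone. Writing $\dim$ for Hausdorff dimension, we associate with an admissible cone $J$ the number

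$$\delta(J)=\sup\{\dim F^{-1}(u)\mid F\in\mathcal F(J),\ u\in\mathbb R^m\}.$$

One has

$$1\le\delta(J)\le m. \tag{3.3}$$

Linear mappings give the first inequality. For the second, the first rows $a$ of the matrices in $J_0$ form a compact convex set not containing $0$. Some $w$ therefore satisfies $a\cdot w\ge1$ for all of them. If two points of $F^{-1}(u)$ differ by $tw+z$ with $z\perp w$, then $|t|\le L|z|$ by (2.1). Projection along $w$ thus embeds $F^{-1}(u)$ in $\mathbb R^m$ with a Lipschitzian inverse.

**Proposition 4.** *Let $Q$ be the closed unit ball of a norm on $\mathbb R^n$, and let $a_i+\lambda Q$, $i=1,\dots,N$, be disjoint subsets of $Q$, with $0<\lambda<1$. Suppose $F\in\mathcal F(J)$ and $A\in J$ satisfy*

$$F(x)=Ax\ \text{ outside }\operatorname{int}Q,\qquad F(x)=A(x-a_i)\ \text{ on } a_i+\lambda Q .$$

*Then $N\le\lambda^{-\delta(J)}$.*

**Proof.** Put $F_1=F$. Let $F_{j+1}(x)=\lambda F_j((x-a_i)/\lambda)$ on $a_i+\lambda Q$, and let $F_{j+1}=F$ elsewhere. The formulas agree on the boundaries, so all $F_j$ have Jacobians in the same compact convex subset of $J$. Successive differences decrease by the factor $\lambda$ in the uniform norm. The limit belongs to $\mathcal F(J)$ and vanishes on the self-similar set generated by the mappings $x\mapsto a_i+\lambda x$. That set has dimension $\log N/\log(1/\lambda)$ [14, Chapter 4]. ∎

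**Proposition 5.** *For each compact convex $J_0\subset J$ there is a constant $N_0$ with the following property. If $F$ has Jacobians in $J_0$ and $0<r\le\rho$, then a ball of radius $\rho$ contains at most $N_0(\rho/r)^{\delta(J)}$ points of $F^{-1}(u)$ with mutual distances at least $r$.*

**Proof.** Let the points be $a_1,\dots,a_N$. We may assume $a_1=0$ and $u=0$. Fix $A\in J_0$, choose $\epsilon$ so that the closed $\epsilon$-neighborhood of $J_0$ lies in $J$, and take $R$ from Proposition 1.

Alter $F$ where $|x|>3\rho$ so that it equals $Ax$ for $|x|\ge3R\rho$. Alter it also where $|x-a_i|<r/3$ so that it equals $A(x-a_i)$ for $|x-a_i|\le r/(3R)$. These alterations take place in disjoint sets. Proposition 4 then applies with $\lambda=r/(9R^2\rho)$. ∎

## 4. The optimal exponent

We can now state the two principal results. Their proofs occupy Sections 5 and 6.

**Theorem 1.** *Let $n=m+1$, let $J$ be an admissible cone, and let $0<\alpha\le1$.*

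(i) *Suppose $\alpha<1/\delta(J)$. For every $F\in\mathcal F(J)$ and every $\bar x$, there is a real Lipschitzian function $g$ such that $(F,g)$ maps an open neighborhood of $\bar x$ homeomorphically onto an open subset of $\mathbb R^n$, with an $\alpha$-Hölder inverse.*

(ii) *Suppose $\alpha>1/\delta(J)$. Then some $F\in\mathcal F(J)$ has no $\alpha$-Hölder selection on any neighborhood of $u=0$.*

**Theorem 2.** *For every $m\ge2$ and $d<(m+1)/2$, there is an admissible cone $J$ of $m\times(m+1)$ matrices with $\delta(J)>d$.*

**Corollary 1.** *Suppose $F:\mathbb R^{m+1}\to\mathbb R^m$ is locally Lipschitzian and satisfies (1.1) at $\bar x$. Then the conclusion of Theorem 1(i) holds for every $\alpha\in(0,1/m)$. In particular, there is an $\alpha$-Hölder selection near $F(\bar x)$ whose value at $F(\bar x)$ is $\bar x$.*

**Proof.** Combine Proposition 2, (3.3) and Theorem 1(i), and put $\sigma(u)=(F,g)^{-1}(u,g(\bar x))$. ∎

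**Corollary 2.** *Let $n>m\ge2$ and $2/(m+1)<\alpha\le1$. There is a Lipschitzian mapping of $\mathbb R^n$ onto $\mathbb R^m$ that satisfies (1.1) everywhere and has no $\alpha$-Hölder selection on any neighborhood of $0$.*

**Proof.** For $n=m+1$, combine Theorem 2 with Theorem 1(ii); surjectivity comes from (3.2). For larger $n$, add variables on which $F$ does not depend. A selection for the enlarged system projects to one for the original system. ∎

Give these constraints any locally Lipschitzian objective with bounded lower level sets. Every $(\mathrm P_u)$ is then tame [17, Proposition 9], and the optimal value is locally Lipschitzian [17, Theorem 2, Corollary 2]. Corollary 2 shows that this conclusion does not extend to selections of optimal solutions, or even of feasible ones.

Let $\alpha_m$ be the supremum of the $\alpha\in(0,1]$ for which the selection in Corollary 1 always exists. Let $\delta_m$ be the supremum of $\dim F^{-1}(0)$ over all locally Lipschitzian $F:\mathbb R^{m+1}\to\mathbb R^m$ satisfying (1.1) everywhere.

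**Corollary 3.** *For $m\ge2$ one has $\alpha_m=1/\delta_m$ and $(m+1)/2\le\delta_m\le m$.*

**Proof.** By Proposition 2 and the countable stability of Hausdorff dimension, $\delta_m=\sup_J\delta(J)$. Now apply Proposition 2, the two theorems and (3.3). ∎

**Remark 1.** For two equations, the loss of Lipschitz continuity is due to the sharper form of (1.1). Suppose instead that $0\notin y_1\partial f_1(x)+y_2\partial f_2(x)$ for all $y\ne0$. Separation gives a vector $w$ that is positive on both subgradient sets, and a vector $w'$ that is positive on the first and negative on the second. Then $\det[Aw,Aw']<0$ for all $A\in\partial F(x)$, and the Lipschitzian implicit function theorem of [5, Section 7.1] applies.

**Remark 2.** A Lipschitzian graph over a line has dimension one. Theorem 2 thus refutes, for each $m\ge2$, the assertion from [20, 6] mentioned in Section 1. The last step in the proof of [6, Theorem 2.5] needs a combination of the remaining rows to lie in the chosen hyperplane, and it need not lie there.

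**Remark 3.** We have not determined where $\alpha_m$ lies between the bounds (1.2), which differ by a factor of less than two. Nor do we prove an analogue of Corollary 1 for $n>m+1$.

## 5. Feasible sets of large dimension

**Proof of Theorem 2.** Let $n=m+1$, fix an integer $q\ge2$, and put

$$\mu=8nq,\qquad \eta=1/(4n^2),\qquad Q=[-1,1]^n .$$

We shall apply Proposition 4 to $q^n$ cubes whose size is of order $q^{-2}$.

*The cone.* Let $\Pi$ be an $m\times n$ matrix whose rows form a basis of $H=\{y\in\mathbb R^n\mid\sum y_k=0\}$. With $e_k$ the coordinate vectors, define for $i<j$

$$w_{ij}=e_i-\mu e_j,\qquad Y_{ij}=\{y\in H\mid y_i-y_j=1,\ \ y_j\le y_k\le y_i\text{ for all }k\}.$$

Every nonzero vector of $H$ has a positive or negative multiple in one of the compact sets $Y_{ij}$. For $y\in Y_{ij}$,

$$y_i\ge1/n,\qquad -y_j\ge1/n,\qquad |y_k|\le1\ \text{ for all }k. \tag{5.1}$$

Let $J$ consist of the matrices $A$ such that $z\cdot Aw_{ij}>0$ whenever $i<j$ and $\Pi^Tz\in Y_{ij}$. This is an open convex cone containing $\Pi$. No $A\in J$ has $A^Tz=0$ with $z\neq0$, so $J$ is admissible.

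Call a Lipschitzian $G:\mathbb R^n\to\mathbb R^n$ *good* if the numbers

$$y\cdot\nabla G(x)w_{ij}\qquad(i<j,\ y\in Y_{ij}) \tag{5.2}$$

have a common positive lower bound for almost all $x$. In that case $\Pi G\in\mathcal F(J)$.

Let $D_l$, $0\le l\le n$, be the diagonal matrix whose first $l$ diagonal entries are $\mu^2$ and whose remaining ones are $1$. A *cell of type $l$* for $G$ is a box $a+\eta^lD_l^{-1}Q$ on which $G(x)=D_l(x-a)$. The identity mapping is good and has $Q$ as a cell of type $0$.

*Splitting a cell.* Let $\chi(t)$ equal $1$ for $|t|\le\frac12$ and $0$ for $|t|\ge1$, and let it be affine on the two remaining intervals.

Define a continuous piecewise affine function $\psi$ as follows. For $|t|\ge\eta$, let $\psi(t)=t$. On $[-\eta,\eta]$, let $\psi$ rise $q$ times from $-\eta$ to $\eta$ with slope $\mu^2$, the rises being separated by $q-1$ descents of equal length. The rises occupy a total length $2\eta q/\mu^2\le\eta$. Therefore

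$$\psi'\ge-2q,\qquad|\psi(t)-t|\le2\eta .$$

Suppose $G$ is good and has a cell of type $l-1$ with center $a$, where $1\le l\le n$. On the cell use the coordinates $X=\eta^{1-l}D_{l-1}(x-a)\in Q$, and replace $G$ by $\eta^{l-1}\Psi(X)$, where

$$\Psi(X)=X+\theta(X)\,(\psi(X_l)-X_l)\,e_l,\qquad\theta(X)=\prod_{k\ne l}\chi(X_k).$$

The boundary values are unchanged. Each of the $q$ rises determines a box, in which $X_l$ ranges over the rise and $|X_k|\le\eta$ for $k\ne l$. These boxes are disjoint cells of type $l$.

We check that the new $G$ is good. Write $D_{l-1}w_{ij}=\omega_ie_i-\omega_je_j$, so that $\omega_i,\omega_j\ge1$. On the cell, (5.2) equals

$$\omega_i\,y\cdot\partial_i\Psi-\omega_j\,y\cdot\partial_j\Psi. \tag{5.3}$$

For $k\ne l$, the partial derivative $\partial_k\Psi$ is $e_k$ plus a multiple of $e_l$ of length at most $4\eta$. By (5.1), an index $k\in\{i,j\}$ other than $l$ contributes at least

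$$\omega_k(1/n-4\eta)\ge\omega_k/(2n)$$

to (5.3). This is enough if $l\notin\{i,j\}$.

If $l\in\{i,j\}$, then $\partial_l\Psi=(1-\theta+\theta\psi')e_l$ shows that the index $l$ contributes at least $-2q\omega_l$. The other index has weight exactly $\mu\omega_l$. Indeed, $(\omega_i,\omega_j)=(1,\mu)$ if $i=l$, and $(\omega_i,\omega_j)=(\mu^2,\mu)$ if $j=l$. Hence (5.3) is at least

$$\omega_l\,(\mu/(2n)-2q)=2q\,\omega_l .$$

Starting from the identity and splitting all cells for $l=1,\dots,n$ in turn, we obtain a good $G$ that is the identity outside $\operatorname{int}Q$ and has $q^n$ disjoint cells of type $n$.

*Restoring the slope.* A cell of type $n$ is a cube on which $G(x)=\mu^2(x-a)$. Let $\psi_0(t)$ equal $t/\mu^2$ for $|t|\le\eta$ and $t$ for $|t|\ge2\eta$, with affine interpolation. Then $\psi_0'\ge\mu^{-2}$ and $|\psi_0(t)-t|\le\eta$. With $X=\eta^{-n}\mu^2(x-a)$, replace $G$ on the cell by $\eta^n\Psi(X)$, where now

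$$\Psi(X)=X+\Big[\prod_{k=1}^n\chi(X_k)\Big]\sum_{k=1}^n(\psi_0(X_k)-X_k)\,e_k .$$

Again the boundary values are unchanged. Where $|X_k|<\frac12$, the derivative $\partial_k\Psi$ is $e_k$ times a number no smaller than $\mu^{-2}$. Where $|X_k|>\frac12$, it is $e_k$ plus a vector of $\ell^1$-norm at most $2n\eta=1/(2n)$. By (5.1), both $y\cdot\partial_i\Psi$ and $-y\cdot\partial_j\Psi$ have positive lower bounds for $y\in Y_{ij}$. So $G$ remains good.

We now have $G(x)=x-a$ on $a+\lambda Q$ for each of the $q^n$ centers $a$, where $\lambda=\eta^{n+1}\mu^{-2}$. Proposition 4, applied to $F=\Pi G$ and $A=\Pi$, gives

$$\delta(J)\ge\frac{n\log q}{2\log q+\log(64n^2\eta^{-n-1})}.$$

The right side tends to $n/2$ as $q\to\infty$. ∎

## 6. From dimension to exponent

Throughout this section $n=m+1$, the cone $J$ is admissible, and $\delta=\delta(J)$.

We begin with part (i) of Theorem 1. Fix $F$ with Jacobians in $J_0\subset J$, and let $C$, $c$ and $L$ be as in Proposition 3. A *chain* is a finite sequence of points, consecutive points being distinct, in which each step is designated an *advance* or a *jump*. An advance from $x$ to $x'$ must satisfy $F(x)=F(x')$ and $x\prec x'$. Jumps are unrestricted. The *cost* of a chain is the sum of the lengths of its jumps.

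A chain determines a continuous path $\gamma$, which follows the order interval during an advance and the straight segment during a jump. Write $\xi(s,t)=\gamma(t)-\gamma(s)$, and let $\ell(s,t)$ be the length traveled in jumps between times $s$ and $t$.

**Proposition 6.** *With $b=3L^2/c$, one has $\operatorname{dist}(\xi(s,t),C)\le b\,\ell(s,t)$ whenever $s\le t$.*

**Proof.** Over any time interval, $F\circ\gamma$ changes by at most $L\ell$. By (3.2) and (2.1), the displacement $\xi$ over that interval satisfies at least one of

$$\operatorname{dist}(\xi,C)\le L^2\ell,\qquad\operatorname{dist}(\xi,-C)\le L^2\ell. \tag{6.1}$$

If both hold, then (3.1) gives $|\xi|\le b\ell$.

Let $\tau$ be the last time in $[s,t]$ with $|\xi(s,\tau)|\le b\,\ell(s,\tau)$. We may assume $\tau<t$. By the triangle inequality,

$$|\xi(\tau,t')|>b\,\ell(\tau,t')\quad\text{for all }t'\in(\tau,t].$$

Exactly one of the inequalities (6.1) therefore holds on each interval $[\tau,t']$. Both are closed conditions on $t'$, so it is the same one for all $t'\in(\tau,t]$.

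Immediately after $\tau$ the path must be advancing, since $|\xi|=\ell$ along a jump. Hence it is the first inequality that holds, and

$$\operatorname{dist}(\xi(s,t),C)\le|\xi(s,\tau)|+L^2\ell(\tau,t)\le b\,\ell(s,t).\qquad∎$$

Fix $p>\delta$. The *gain* of a chain is the sum of $|x'-x|^p$ over its advances.

**Proposition 7.** *There is a constant $K$ such that every chain whose points lie in a closed ball of radius one satisfies*

$$\text{gain}\le K(1+\text{cost}).$$

**Proof.** Take $p'\in(\delta,p)$ and let $N_0$ be as in Proposition 5. Choose an integer $\Lambda\ge2$ with

$$N_0(8\Lambda/c)^\delta+\Lambda\le\Lambda^{p'},$$

and put $\epsilon=c/(16b\Lambda)$. Say that a piece of the path has *size $\rho$* if its diameter is at most $\rho$ and its cost is at most $\epsilon\rho$. We claim that a piece of size $\rho$ can be cut into at most $\Lambda^{p'}$ pieces of size $\rho/\Lambda$.

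Put $r=\rho/(2\Lambda)$, so that the cost $\ell$ of the piece is at most $cr/(8b)$. Let $t_0$ be its initial time. As long as possible, let $t_{i+1}$ be the first later time with $|\xi(t_i,t_{i+1})|=r$. For $i<j$, apply Proposition 6 on $[t_i,t_{i+1}]$ and on $[t_{i+1},t_j]$. With (3.1), this gives

$$|\xi(t_i,t_j)|\ge cr-2b\ell .$$

By (3.2), each $\gamma(t_i)$ can be moved a distance at most $b\ell$ into the level set of $F$ through $\gamma(t_0)$. The resulting points are at least $cr/2$ apart and lie within $2\rho$ of $\gamma(t_0)$. By Proposition 5, there are at most $N_0(8\Lambda/c)^\delta$ of them.

Cutting at the times $t_i$ produces pieces of diameter at most $\rho/\Lambda$. At most $\Lambda-1$ further cuts reduce all their costs to $\epsilon\rho/\Lambda$ or less. This proves the claim.

By (3.1), the whole path has diameter at most $\rho_0=2+4/c$. By cuts made during jumps, divide it into at most $1+\text{cost}/(\epsilon\rho_0)$ pieces of size $\rho_0$. Applying the claim $j$ times cuts such a piece into at most $\Lambda^{jp'}$ parts of diameter at most $\Lambda^{-j}\rho_0$. An advance whose endpoints are farther apart than this must have a cut in the interior of its time interval. There are thus at most $\Lambda^{jp'}$ such advances. The gain of the piece is consequently at most

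$$\sum_{j\ge1}\Lambda^{jp'}(\Lambda^{1-j}\rho_0)^p<\infty .$$

Summing over the pieces completes the proof. ∎

**Proof of Theorem 1(i).** Take $p=1/\alpha$, and let $B$ be the closed unit ball centered at $\bar x$. For $x\in B$, define

$$g(x)=\sup\{\text{gain}-K\cdot\text{cost}\},$$

the supremum being over all chains with points in $B$ that end at $x$. The one-point chain and Proposition 7 show that $0\le g\le K$. Appending a jump shows that $g$ has Lipschitz constant $K$. Appending an advance shows that

$$|g(x')-g(x)|\ge|x'-x|^p\quad\text{if }x,x'\in B\text{ and }F(x)=F(x'). \tag{6.2}$$

Now let $x,x'$ be any points sufficiently near $\bar x$, and put $\Delta=|F(x')-F(x)|$. By (3.2), there is $x''\in B$ with $F(x'')=F(x')$ and $|x''-x|\le L\Delta$. Applying (6.2) to $x''$ and $x'$, we obtain

$$|x'-x|\le L\Delta+\big(|g(x')-g(x)|+KL\Delta\big)^\alpha .$$

Thus $(F,g)$ is injective near $\bar x$ and has an $\alpha$-Hölder inverse. It is open there by invariance of domain. ∎

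Part (ii) rests on arcs that a Hölder selection can cross in only one direction. Fix $\alpha\in(1/\delta,1]$ and a number $d$ with

$$1/\alpha<d<\delta .$$

In particular $d>1$ and $m\ge2$. A *ramp* for $F\in\mathcal F(J)$ is a continuous injective $\gamma:[0,1]\to\mathbb R^n$ such that, for some compact convex $J_0\subset J$, some constant $\beta$, and all $s<t$,

$$\gamma(t)-\gamma(s)\in C(J_0),\qquad|F(\gamma(t))-F(\gamma(s))|\le\beta|\gamma(t)-\gamma(s)|^d. \tag{6.3}$$

We may enlarge $J_0$ so that $F$ has Jacobians in it. The order intervals of Proposition 3 are ramps, but $F$ need not be constant along a ramp.

**Proposition 8.** *Let $\gamma$ be a ramp for $F$, with $C=C(J_0)$ so enlarged, and let $\sigma$ be an $\alpha$-Hölder selection on $F(\gamma([0,1]))$. Put $z(t)=\gamma(t)-\sigma(F(\gamma(t)))$. If $z(0)\in C$, then $z(1)\in C$.*

**Proof.** The function $z$ is continuous, and it takes its values in $C\cup(-C)$ by (2.1). Suppose $z(1)\notin C$, and let $s$ be the last time at which $z(s)\in C$. Then $z(s)=0$, and $-z(t)\in C$ for $t>s$. For $\xi=\gamma(t)-\gamma(s)\ne0$, relations (3.1) and (6.3) give

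$$c|\xi|\le|\xi-z(t)|=|\sigma(F(\gamma(t)))-\sigma(F(\gamma(s)))|\le\text{const}\cdot|\xi|^{\alpha d}.$$

Since $\alpha d>1$, this is impossible as $t\downarrow s$. ∎

Let $\Omega=\{t\kappa(A)\mid t>0,\ A\in J\}$. This cone is open, because $\kappa(AO^{-1})=O\kappa(A)$ for rotations $O$. Fix a matrix $A_0\in J$.

**Proposition 9.** *Let $v\in\Omega$, and let $B$ be the closed ball having the segment from $0$ to $v$ as a diameter. There exist $A'\in J$ and $V\in\mathcal F(J)$ such that $A'v=A_0v$, $V(x)=A'x$ outside $\operatorname{int}B$, and $B$ contains a ramp for $V$ from $0$ to $v$.*

**Proof.** Take $G\in\mathcal F(J)$ with $G(0)=0$ and $\dim G^{-1}(0)>d$. By Frostman's lemma [14, Theorem 8.8], $G^{-1}(0)$ carries a compactly supported probability measure $\nu$ that gives every ball of radius $r$ mass at most a constant times $r^d$.

Choose $A\in J$ with $\kappa(A)$ a positive multiple of $v$. By Proposition 1, we can make $G(x)=Ax$ far from the origin without changing $G$ on the support of $\nu$. Rescale $G$ and $\nu$, and translate them by $v/2\in\ker A$. We may then assume that $G(x)=Ax$ outside the ball $B'$ concentric with $B$ and of half its radius, and that $\nu$ is supported in $B'$.

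Outside $B'$, the set $G^{-1}(0)$ coincides with the line $\mathbb Rv$, ordered in the direction of $v$. An arc in $G^{-1}(0)$ joining a point of $B'$ to $0$ or to $v$ must contain a point $tv\notin B'$ with $0<t<1$. By Proposition 3, no zero of $G$ in $B'$ can therefore precede $0$ or follow $v$. The order interval from $0$ to $v$ is thus

$$\Gamma=G^{-1}(0)\cap B .$$

For $x\in\Gamma$, put $h(x)=\nu\{x'\in\Gamma\mid x'\preceq x\}$. Then $h(0)=0$ and $h(v)=1$. By (3.1), the order interval between $x$ and $x'$ lies within $|x'-x|/c$ of $x$. Hence

$$|h(x')-h(x)|\le\text{const}\cdot|x'-x|^d. \tag{6.4}$$

Define $T(x)=h(x)v$ on $\Gamma$ and $T(x)=x$ outside $\operatorname{int}B$. On $\Gamma$, the function $T(x)-x$ is Lipschitzian and vanishes at $0$ and $v$. Moreover $\operatorname{dist}(x,\{0,v\})\le4\operatorname{dist}(x,\mathbb R^n\setminus B)$ for $x\in\Gamma$. Thus $T$ is Lipschitzian on its domain, and it has a Lipschitzian extension to $\mathbb R^n$.

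Put $V=MG+A_0T$ and $A'=MA+A_0$. Since $J$ is an open convex cone, $A'\in J$ and $V\in\mathcal F(J)$ when $M$ is large. On $\Gamma$ we have $V(x)=h(x)A_0v$, so $\Gamma$ is a ramp for $V$ by (6.4). The other assertions are immediate. ∎

**Proof of Theorem 1(ii).** Let $e=\kappa(A_0)$. We shall join ramps into a path whose net displacement is in the direction $-e$.

The convex hull of $\Omega$ is $\mathbb R^n$. Otherwise a nonzero linear function would be nonnegative, and hence positive, on the open cone $\Omega$. On each $C(J_0)$ it would dominate a positive multiple of the norm. It would then embed every level set in the real line with a Lipschitzian inverse, contrary to $\delta>1$.

We can therefore write

$$v_1+\dots+v_N=-2e,\qquad v_i\in\Omega,\quad N\ge3.$$

Since $m\ge2$, a small perturbation preserving the sum makes the vectors $A_0v_i$ pairwise linearly independent.

Take positive numbers $\tau_1,\dots,\tau_N$ with sum $1$, and extend $v_i$ and $\tau_i$ periodically to $i\in\mathbb Z$. Define

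$$a_1=0,\qquad b_i=a_i+v_i,\qquad a_{i+1}=b_i+\tau_ie,$$

and let $S_i$ be the segment from $a_i$ to $b_i$. Then $S_{i+N}=S_i-e$.

The $\tau_i$ can be chosen so that all these segments are disjoint. Indeed, $A_0$ is injective on $S_i$, so $S_i$ misses its own translates. For $1\le i<i'\le N$, the images $A_0S_i$ and $A_0S_{i'}$ do not depend on the $\tau$'s and share at most one point. Thus $S_i$ can meet $S_{i'}+\mathbb Ze$ only if $\tau_i+\dots+\tau_{i'-1}$ belongs to a certain countable set. Almost every choice avoids this. By periodicity, the segments then have disjoint neighborhoods of a common radius.

Take $A_i'$ and $V_i$ from Proposition 9 for $v_i$. The mappings $A_0x$ and $A_0a_i+A_i'(x-a_i)$ agree on $S_i$. By Proposition 1, we can alter $A_0x$ inside the neighborhood of $S_i$ so that it equals the second mapping on a smaller neighborhood.

Next divide $S_i$ into $k$ equal segments, so short that the balls having them as diameters lie in the smaller neighborhood. On the ball whose diameter runs from $a$ to $a+v_i/k$, substitute the mapping

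$$A_0a+k^{-1}V_i(k(x-a)).$$

This leaves the boundary values unchanged. Carrying out the alterations periodically, we obtain $F\in\mathcal F(J)$.

For this $F$, a succession of $k$ ramps leads from $a_i$ to $b_i$. Also $F(b_i)=A_0b_i=F(a_{i+1})$ and $b_i\prec a_{i+1}$, so an order interval provides a ramp from $b_i$ to $a_{i+1}$. For every positive integer $j$, finitely many ramps therefore lead from $je$ to $-je$. By periodicity, one set $J_0$ containing $A_0$ serves for $F$ and all these ramps. Let $C=C(J_0)$.

The function $F(x)-A_0x$ is bounded, and it vanishes when $|A_0x|$ is large. We can thus choose a closed ball $U\subset\mathbb R^m$, centered at $0$, such that $F(x)=A_0x$ when $A_0x\notin\operatorname{int}U$, while $F(x)\in U$ when $A_0x\in U$. We take $U$ large enough to contain the images of all the ramps.

Suppose $\sigma$ were an $\alpha$-Hölder selection on $U$. Since $F(\pm je)=0$, both vectors $\pm je-\sigma(0)$ lie in $C\cup(-C)$. As $e\notin-C$ and $C$ is closed, for large $j$ we have

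$$je-\sigma(0)\in C,\qquad-je-\sigma(0)\notin C .$$

This contradicts Proposition 8, applied successively to the ramps from $je$ to $-je$. So $F$ has no $\alpha$-Hölder selection on $U$.

Finally, choose disjoint balls $U_j=u_j+t_jU$ converging to $\{0\}$, and points $x_j$ with $A_0x_j=u_j$. Define

$$\hat F(x)=\begin{cases}u_j+t_jF((x-x_j)/t_j)&\text{if }A_0x\in U_j,\\ A_0x&\text{if }A_0x\notin\bigcup_jU_j.\end{cases}$$

This is the uniform limit of the mappings obtained by making finitely many of the substitutions, so it has Jacobians in $J_0$. Moreover $\hat F^{-1}(U_j)=A_0^{-1}(U_j)$. An $\alpha$-Hölder selection for $\hat F$ on $U_j$ would therefore rescale to one for $F$ on $U$. Every neighborhood of $0$ contains some $U_j$, and the proof is complete. ∎

## 7. Application to feasible arcs

Implicit function theorems often enter nonlinear programming as a way of producing arcs in the feasible set. For that purpose the bounds (1.2) hold however many unknowns there are.

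**Theorem 3.** *Let $n>m\ge2$.*

(i) *Suppose $F:\mathbb R^n\to\mathbb R^m$ is locally Lipschitzian and satisfies (1.1) at $\bar x$, and let $0<\alpha<1/m$. There is a constant $M$ such that any $x,x'$ sufficiently near $\bar x$ with $F(x)=F(x')=u$ are joined by a path $\gamma:[0,1]\to F^{-1}(u)$ satisfying*

$$|\gamma(t)-\gamma(s)|\le M|x'-x|\,|t-s|^\alpha. \tag{7.1}$$

(ii) *Let $2/(m+1)<\alpha\le1$. There are a Lipschitzian $F:\mathbb R^n\to\mathbb R^m$ satisfying (1.1) everywhere and a point $\bar x$, every neighborhood of which contains two points of $F^{-1}(0)$ that are joined by no $\alpha$-Hölder path in $F^{-1}(0)$.*

**Proof.** (i) A path satisfying (7.1) stays near $\bar x$. By Proposition 2, we may therefore assume that $F$ has Jacobians in a compact convex set $J_0$ of matrices of rank $m$.

For each unit vector $y$, separation gives a vector $w$ with $y\cdot Aw>1$ for all $A\in J_0$. A partition of unity on the sphere, followed by positively homogeneous extension, yields a Lipschitzian $w:\mathbb R^m\to\mathbb R^n$ such that

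$$y\cdot Aw(y)\ge|y|^2\quad\text{for all }y\text{ and all }A\in J_0. \tag{7.2}$$

Suppose $F(x)=F(x')=u$ and $|x'-x|\le\ell$, where $\ell>0$. For $\tau,t\in[0,1]$ and $y\in\mathbb R^m$, put

$$P_\tau(t,y)=x+t(x'-x)+\ell\,w(y)+\ell\,\tau\min\{t,1-t\}\,w(e_1),$$

$$H_\tau(t,y)=\big(F(P_\tau(t,y))-u\big)/\ell .$$

Both $P_\tau/\ell$ and $H_\tau$ have a Lipschitz constant $K$, which we take to be an integer, independent of $x,x',\ell$ and $\tau$. By (2.1) and (7.2),

$$y\cdot H_\tau(t,y)\ge|y|^2+y\cdot H_\tau(t,0).$$

Now $|H_\tau(t,0)|\le K$, and $H_\tau(0,0)=H_\tau(1,0)=0$. Hence all zeros have $|y|\le K$, the degree of $H_\tau(t,\cdot)$ on a larger ball is one, and for $t=0$ or $1$ the only zero is $y=0$. The Leray–Schauder continuation principle [13] asserts that a homotopy of nonzero degree with no zeros on the boundary has a connected set of zeros meeting both ends. Thus a connected set of zeros of $H_\tau$ joins $(0,0)$ to $(1,0)$.

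Divide $[0,1]\times[-K,K]^m$ into closed cubes of side $1/j$. If the cube with center $(t,y)$ contains a zero, the first component of $H_\tau(t,y)$ is at most $K\sqrt{m+1}/j$ in absolute value. By (7.2), that component increases with $\tau$ at a rate of at least $\min\{t,1-t\}$. The cube therefore contains a zero only for $\tau$ in a set of measure at most

$$\frac{2K\sqrt{m+1}}{j\min\{t,1-t\}} .$$

Summing over the cubes, we find a $\tau$ for which only $O(j^m\log j)$ cubes contain zeros.

Among those cubes there is a sequence of distinct ones, each touching the next, that leads from $(0,0)$ to $(1,0)$. Choose a zero in each and apply $P_\tau$. This joins $x$ to $x'$ by at most $N=O(j^m\log j)$ steps between points of $F^{-1}(u)$, each step having length at most $2K\sqrt{m+1}\,\ell/j$. The integer $N\ge2$ can be taken to depend only on $j$, $K$ and $m$. Since $\alpha m<1$, we can fix $j$ so large that the steps have length at most $N^{-\alpha}\ell$.

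Start with $\ell=|x'-x|$, repeat points if necessary to get exactly $N$ steps, and apply the same construction to each step in turn. This defines $\gamma$ at the points $iN^{-k}$, with consecutive values at most $N^{-k\alpha}\ell$ apart. Summation of a geometric series gives (7.1) at these points. Since $F^{-1}(u)$ is closed, $\gamma$ extends to the required path.

(ii) Let $n=m+1$ first. By Theorem 2, some $F$ in a class $\mathcal F(J)$ has a zero set $X$ of dimension greater than $1/\alpha$. By countable stability, there is $\bar x\in X$ such that $\dim(X\cap B)>1/\alpha$ for every closed ball $B$ centered at $\bar x$.

Let $x$ and $x'$ be the least and greatest points of $X\cap B$ in the order of Proposition 3. A path in $X$ from $x$ to $x'$ covers the whole order interval between them, since an omitted point would disconnect its image. That interval contains $X\cap B$. The image of an $\alpha$-Hölder path has dimension at most $1/\alpha$, so no such path joins $x$ to $x'$. For larger $n$, add variables as in Corollary 2. ∎
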